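# Choosing among approximate explanations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Moser's criterion $EX_\infty$, a program explains a recursive function with values in $[0,1]\cap\mathbb Q$ if it is total and its error tends to zero. We ask how far a finite list of rival programs can be narrowed down when at least a fraction $p$ of them explain the function under observation. For exact explanations, a single inference machine always suffices. For approximate explanations we determine the answer for every $p\in(0,1]$, in the worst case over lists of all lengths.

Let $r=\lfloor 1/p\rfloor$. Put $T(p)=\binom{r+1}{2}$ if $1/p$ is not an integer, and $T(p)=\binom r2+1$ if it is. From the list alone one can compute $T(p)$ programs, one of which is an explanation. No team of fewer than $T(p)$ machines can always find an explanation in the limit, although the machines see the list and all the data. If the listed programs are all total, both statements hold with $r$ in place of $T(p)$. As an application, the number of deterministic $EX_\infty$-machines needed to replace an arbitrary probabilistic one with success probability $p$ is $\Theta(1/p^2)$, against $\lfloor 1/p\rfloor$ for $EX$. This number is one exactly when $p>2/3$.

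*AMS classification:* 03D20, 68Q32

*Keywords:* Inductive inference; approximate explanation; amalgamation

## 1. Introduction

### 1.1. Rival explanations

A scientist seldom starts from observations alone. Usually several theories have already been proposed, and experiments are made in order to decide among them. In the recursion-theoretic model of inquiry, the phenomenon is a recursive function $f$ and the theories are programs. Suppose that we hold a finite list of programs and know that some of them are correct. We would like to end up with a single correct program.

When "correct" means "computes $f$", there is a classical method. Discard each program as soon as it is seen to contradict the data. Then conjecture the program which runs all the remaining ones in parallel and returns the first answer. After finitely many discards, this conjecture computes $f$. The method is known as *amalgamation*; see Case and Smith [4] and Freivalds and Wiehagen [9]. The data are essential to it, since without them nothing distinguishes among $r$ different constant functions.

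Moser [12], in work partly announced with Cenzer [5], introduced a more forgiving standard for rational-valued phenomena. Under his criterion $EX_\infty$, an explanation is a total program whose error tends to zero. Such a program may be wrong at every argument, so no observation allows us to discard it. We ask what is left of the method. *If a fraction $p$ of the rival programs are approximate explanations, how few programs can we narrow the field to, and how much do the experiments help?* To our knowledge, this question has not been considered before.

### 1.2. Related models

Case and Smith [4] show that amalgamation tolerates a fixed number of anomalies, but not an arbitrary finite number. Case, Kaufmann, Kinber and Kummer [3] study the inference of exact programs from approximate additional information. Fulk and Jain [10] measure approximation by the density of correct values. Cipriani, Ritter and San Mauro [6] study the learning of r.e. sets up to an equivalence relation.

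When one conjecture is not enough, it is customary to count the machines in a team of which at least one member must succeed (Smith [15]). Pitt [13] shows that a class which is $EX$-inferable with probability $p$ is inferable by a team of $\lfloor 1/p\rfloor$ machines. This bound is optimal; see also Pitt and Smith [14]. In particular, probability above $1/2$ gives no additional power. The corresponding threshold is $2/3$ for identification without mind changes (Freivalds [8]) and for team identification of languages (Jain and Sharma [11]). Ambainis [1] surveys this area.

### 1.3. Approximate explanations

For $0<p\le 1$ and $r=\lfloor 1/p\rfloor$, let
$$
T(p)=\begin{cases}\binom{r+1}{2}&\text{if } 1/p \text{ is not an integer},\\[2pt] \binom r2+1&\text{if } p=1/r.\end{cases}
$$
Thus $T(p)=1$ for $p>1/2$. It equals $2$ at $1/2$, then $3$ on $(1/3,1/2)$, then $4$ at $1/3$, then $6$ on $(1/4,1/3)$, and so on.

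We show that, in the worst case over all lists, the field can be narrowed to exactly $T(p)$ programs. The upper bound uses no data at all, while the lower bound holds against machines which see all the data and may change their minds. By this measure, the experiments do not help. The same is true for lists of total programs, where the number is $r$. The quadratic growth is therefore caused by rivals which fail to halt, although such rivals do no harm in classical amalgamation.

In Section 2 we state the main theorem, and show that quadratic growth does not occur under a fixed error tolerance. In Section 3 we prove the upper bounds. In Section 4 we prove the lower bounds, by combining a diagonalization with concentration of measure. In Section 5 we apply the results to probabilistic inference. Section 6 lists the questions that remain.

## 2. Preliminaries

### 2.1. Notions from recursion theory

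Let $I_{\mathbb Q}=[0,1]\cap\mathbb Q$. The functions in [12] are defined on $I_{\mathbb Q}$ and are observed along a fixed effective enumeration $q_0,q_1,\dots$. We write $f(x)$ for $f(q_x)$, so our functions map $\mathbb N$ to $I_{\mathbb Q}$. The partial recursive ones are $\Phi_0,\Phi_1,\dots$, and $QREC$ is the class of total ones. A computation on input $y$ *converges by stage $s$* if $y\le s$ and it halts within $s$ steps.

We use $\sigma,\tau$ for finite sequences from $I_{\mathbb Q}$, and $f|x$ for $\langle f(0),\dots,f(x-1)\rangle$. We write $g\approx f$ if $g$ and $f$ are total and $|g(x)-f(x)|\to0$.

The following standard observation lets us move a limit inside a program.

**Lemma 1.** *From an index of a recursive sequence $c_0,c_1,\dots$ one can compute an index of a function $\Psi$ with the following property. If the sequence converges to $c$ and $\Phi_c$ is total, then $\Psi$ is total and equals $\Phi_c$ almost everywhere.*

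**Proof.** On input $x$, find the least $s$ such that $\Phi_{c_s}(x)$ converges by stage $s$, and output that value. Note that $s\ge x$. $\square$

### 2.2. Reductions and teams

An index $e$ *explains* $f$ if $\Phi_e\approx f$. A *machine* is a total recursive map from finite sequences to indices. A machine $G$ *infers* $f$ if the sequence $G(f|x)$ converges to an index explaining $f$. A class $\mathcal C\subseteq QREC$ belongs to $EX_\infty$ if one machine infers all its members [12, Definition 16].

A *list* is a tuple $\mathbf e=(e_1,\dots,e_n)$ of indices, with $n\ge1$. Entries are counted with multiplicity.

**Definition 2.** For $0<p\le1$, let $\mathcal P_p$ be the set of pairs $(\mathbf e,f)$ such that $f\in QREC$ and at least a fraction $p$ of the entries of $\mathbf e$ explain $f$. Let $\mathcal P_p^{tot}$ consist of those pairs in $\mathcal P_p$ for which every entry is total.

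**Definition 3.** Let $\mathcal P$ be a set of such pairs.

- A *$k$-reduction* for $\mathcal P$ is a recursive function taking each list $\mathbf e$ to $k$ indices, such that whenever $(\mathbf e,f)\in\mathcal P$, one of these indices explains $f$.
- A *$k$-team* for $\mathcal P$ consists of $k$ machines which take a list as an additional input, such that whenever $(\mathbf e,f)\in\mathcal P$, one of them infers $f$ when given $\mathbf e$.

As in amalgamation, the outputs need not be entries of the list. Every $k$-reduction gives a $k$-team which ignores the data. Our main result is the following.

**Theorem 4.** *Let $0<p\le1$ and $r=\lfloor 1/p\rfloor$.*

(a) *$\mathcal P_p$ has a $T(p)$-reduction, and has no $k$-team for $k<T(p)$.*

(b) *$\mathcal P_p^{tot}$ has an $r$-reduction, and has no $k$-team for $k<r$.*

We will use one piece of arithmetic repeatedly. For a list of length $n$, put
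$$
m=\lfloor n/(r+1)\rfloor+1. \tag{1}
$$
Then $1\le\lfloor n/m\rfloor\le r$. If more than $n/(r+1)$ entries explain $f$, as is the case on $\mathcal P_p$, then at least $m$ do.

### 2.3. A fixed tolerance

For comparison, fix a rational $\varepsilon>0$. Say that $e$ *$\varepsilon$-explains* $f$ if $\Phi_e$ is total and $\limsup_x|\Phi_e(x)-f(x)|<\varepsilon$. This is the standard of Moser's criterion $EX_\varepsilon$. Here the data do help, and the counting method of Pitt [13] applies directly.

**Proposition 5.** *If "explains" is replaced throughout by "$\varepsilon$-explains", then $\mathcal P_p$ has a $\lfloor1/p\rfloor$-team and $\mathcal P_p^{tot}$ has a $1$-team.*

**Proof.** Let $t_a$ be the least $t\ge1$ such that $|\Phi_{e_a}(y)-f(y)|\le\varepsilon-1/t$ for all $y\ge t$ in the domain of $\Phi_{e_a}$. Put $t_a=\infty$ if there is no such $t$. Every correct entry has finite $t_a$. From the data we can compute nondecreasing approximations tending to $t_a$. Rank the entries by these approximations, breaking ties by position. For a list of total programs, output the first entry in the ranking.

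In general, let $m$ be as in (1). Machine $i$, for $1\le i\le r$, outputs the program which runs the first $im$ entries in parallel and returns the first answer. Suppose that $N$ entries have finite $t_a$, and let $i=\lfloor N/m\rfloor$. The choice made by machine $i$ converges to a set of such entries. This set omits fewer than $m$ of them, so it includes a correct, and hence total, entry. The final program therefore $\varepsilon$-explains $f$. $\square$

## 3. Shortening a list without data

### 3.1. Lists with few nontotal entries

The correct entries eventually stay close to one another, so we look for large clusters of entries and let one output program follow each cluster. The difficulty is that the clusters depend both on the precision demanded and on the number of initial values ignored. A single output program must follow the correct cluster at all precisions.

We represent the output programs by tokens, and distribute the tokens coherently in both parameters. Assigning names to the branches of a narrow tree is a familiar device in Kolmogorov complexity. See Durand, Shen and Vereshchagin [7], where a quadratic loss also occurs, in a different problem. Our clusters merge as well as split.

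**Lemma 6.** *From a list $(e_1,\dots,e_n)$ and a number $m$ with $1\le m\le n$, one can compute $\lfloor n/m\rfloor$ indices with the following property. If fewer than $m$ entries are nontotal and at least $m$ entries explain $f$, then one of the computed indices explains $f$.*

**Proof.** Let $V=\{1,\dots,n\}$ and $h_a=\Phi_{e_a}$. Call a nonempty set $A\subseteq V$ *$(j,t)$-tight at stage $s$* if
$$
|h_a(y)-h_b(y)|\le(|A|-1)\,2^{-j}
$$
whenever $a,b\in A$, $y\ge t$, and both values converge by stage $s$. We allow $s=\infty$, in which case all convergent computations count. Singletons are tight, $V$ is $(0,t)$-tight, and a $(j,t)$-tight set is $(j,t+1)$-tight.

The *tokens* are the numbers $1,\dots,\lfloor n/m\rfloor$. Fix a stage $s$. For all $j,t\ge0$ we define a partition $P_{j,t}$ of $V$ and give tokens to its blocks. Write $B_{j,t}(a)$ for the block containing $a$, and $\operatorname{tok}_{j,t}(a)$ for the set of tokens held by this block. The following conditions will hold.

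(i) Every block of $P_{j,t}$ is $(j,t)$-tight at stage $s$.

(ii) A block $A$ holds exactly $\lfloor |A|/m\rfloor$ tokens. No token is held by two blocks of the same partition.

(iii) $B_{j+1,t}(a)\subseteq B_{j,t}(a)\subseteq B_{j,t+1}(a)$, and $\operatorname{tok}_{j+1,t}(a)\subseteq\operatorname{tok}_{j,t}(a)\subseteq\operatorname{tok}_{j,t+1}(a)$.

(iv) If $j>0$ and two distinct blocks of $P_{j,t}$ lie in one block of $P_{j-1,t}$, then their union is not $(j,t)$-tight at stage $s$.

Let $P_{0,t}=\{V\}$, with $V$ holding every token. For $j>0$, proceed by recursion on $j$ and then on $t$.

*Step 1:* Start from $P_{j,t-1}$ with its tokens. If $t=0$, start from the singletons with no tokens. By (iii), each starting block lies in a block of $P_{j-1,t}$, which we call its *parent*, and its tokens are among those of its parent.

*Step 2:* As long as two blocks with the same parent have a $(j,t)$-tight union, merge the first such pair and pool their tokens. Afterwards each block $A$ holds at most $\lfloor|A|/m\rfloor$ tokens.

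*Step 3:* Taking the blocks in a fixed order, bring each block $A$ up to $\lfloor|A|/m\rfloor$ tokens. Use the least tokens of its parent not yet held by any block of $P_{j,t}$. There are enough of them, since for each parent $A^+$ we have $\sum_{A\subseteq A^+}\lfloor|A|/m\rfloor\le\lfloor|A^+|/m\rfloor$.

*End of Construction.*

Conditions (i)–(iv) follow directly, and the construction is effective for finite $s$. For fixed $(j,t)$, the partition and its tokens depend on finitely many questions about tightness. Hence, at all sufficiently large stages, they are the same as at stage $\infty$.

For each token $i$, define $g_i(x)$ as follows. Find the least stage $s\ge x$ at which every block holding $i$ in any of the partitions $P_{j,t}$, for $j,t\le x$, has a member that has converged on $x$. At this stage, let $j^*\le x$ be greatest such that some block of $P_{j^*,x}$ holds $i$. Output $h_a(x)$, where $a$ is the least member of that block which has converged on $x$.

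Now assume the hypotheses of the lemma. A block holding a token has at least $m$ members, so it has a total member. For fixed $x$, the finitely many partitions consulted eventually stop changing. Thus every $g_i$ is total.

Let $S=\{a: h_a\approx f\}$, and fix $a_0\in S$. We claim that at stage $\infty$, for each $j$, we have $S\subseteq B_{j,t}(a_0)$ for all large $t$. This is clear for $j=0$. For $j>0$, take $t$ so large that $S$ lies in one block of $P_{j-1,t}$ and any two members of $S$ differ by at most $2^{-j}$ at every $y\ge t$. Suppose that distinct blocks $A,A'$ of $P_{j,t}$ both meet $S$. Members of $S$ are total, so we may apply the triangle inequality through one member of $S$ in each block. For $a\in A$ and $b\in A'$, this gives
$$
|h_a(y)-h_b(y)|\le\bigl((|A|-1)+1+(|A'|-1)\bigr)2^{-j}
$$
at every $y\ge t$ where both are defined. So $A\cup A'$ is $(j,t)$-tight, contrary to (iv). This proves the claim.

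Since $|S|\ge m$, the sets $\bigcup_t\operatorname{tok}_{j,t}(a_0)$, taken at stage $\infty$, are nonempty. They are finite and decrease with $j$, so some token $i$ belongs to all of them. We show that $g_i\approx f$.

Fix $j$. Choose $t$ such that at stage $\infty$ the block $A=B_{j,t}(a_0)$ holds $i$. Choose $s_0$ such that $P_{j,t}$ and its tokens have their final values at all stages $s\ge s_0$. Let $x\ge\max(j,t,s_0)$, and let $s,j^*,a$ be as in the computation of $g_i(x)$.

By the choice of $s$, some $b\in A$ has converged on $x$ by stage $s$. By (iii), the block $B_{j,x}(a_0)$ at stage $s$ contains $b$ and holds $i$. Hence $j^*\ge j$, and at this stage
$$
i\in\operatorname{tok}_{j^*,x}(a)\subseteq\operatorname{tok}_{j,x}(a).
$$
By (ii), $a$ also lies in $B_{j,x}(a_0)$. Tightness of this block at stage $s$ gives $|h_a(x)-h_b(x)|\le n2^{-j}$. Tightness of $A$ at stage $\infty$ gives $|h_b(x)-h_{a_0}(x)|\le n2^{-j}$.

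Thus $|g_i(x)-h_{a_0}(x)|\le 2n2^{-j}$ for all large $x$. Since $j$ was arbitrary, $g_i\approx h_{a_0}\approx f$. $\square$

Taking $m$ as in (1), we obtain the upper bound in Theorem 4(b).

**Corollary 7.** *$\mathcal P_p^{tot}$ has a $\lfloor1/p\rfloor$-reduction.*

### 3.2. Arbitrary lists

For an arbitrary list we guess the number of nontotal entries, to within $m$. A larger guess leaves a shorter list, which needs fewer tokens.

**Theorem 8.** *Let $r\ge1$. From a list of any length $n$ one can compute $\binom{r+1}2$ indices such that, if more than $n/(r+1)$ entries explain $f$, then one of these indices explains $f$.*

**Proof.** Let $m$ be as in (1). At stage $s$, rank the entries in increasing order of the least input on which they have not yet converged, breaking ties by position. For a nontotal entry this input eventually stabilizes, while for a total entry it tends to infinity. Hence, if there are $D$ nontotal entries and $d\le D$, the set of the first $d$ entries converges to a set of nontotal entries.

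For each $i$ with $0\le i<\lfloor n/m\rfloor$, delete the first $im$ entries in the ranking at stage $s$, and apply Lemma 6 to the rest, kept in their original order. As $s$ varies, this gives $\lfloor n/m\rfloor-i\le r-i$ recursive sequences of indices. Apply Lemma 1 to each sequence. In all we obtain at most $r+(r-1)+\dots+1$ indices, and we pad with arbitrary indices if necessary.

Suppose that at least $m$ entries explain $f$. Then $D\le n-m$, so $i=\lfloor D/m\rfloor$ is one of the values considered. For this $i$, the shortened list converges to a list which retains every correct entry and has $D-im<m$ nontotal entries. By Lemmas 6 and 1, one of the resulting indices explains $f$. $\square$

**Corollary 9.** *$\mathcal P_p$ has a $T(p)$-reduction.*

**Proof.** If $1/p$ is not an integer, or if $p=1$, use Theorem 8. Suppose that $p=1/r$ with $r\ge2$. Keep $e_1$. If $e_1$ does not explain $f$, then at least $n/r>(n-1)/r$ of the other $n-1$ entries do. Theorem 8, with $r-1$ in place of $r$, reduces these entries to $\binom r2$ indices. $\square$

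## 4. Choosing with the help of data

### 4.1. A combinatorial lemma

We first describe the idea of the lower bound. Divide the list into $r$ cells, each of which could be the set of correct entries. For each cell, some machine must conjecture a program which waits for that cell's answers, and different cells need different machines. If all the programs in one cell stop answering, one machine is left with a nontotal conjecture.

Used in this way, the argument disables only one machine for each cell given up. However, the list can be divided in many ways. The next lemma finds $r$ cells, from possibly different divisions, which nearly coincide and yet are served by $r$ different machines. We can then disable $r$ machines at the cost of little more than one cell, and repeat with the rest of the list.

If $|Y|=rm$, a *division* of $Y$ is a map $\pi:Y\to\mathbb Z_r$ whose *cells* $\pi^{-1}(u)$ all have size $m$.

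We use the following case of the Efron–Stein inequality (Steele [16]). If a function of $N$ independent random variables changes by at most $1$ when any one variable is changed, then its variance is at most $N/2$.

**Lemma 10.** *Let $r,k\ge1$ and $\eta>0$. The following holds for all sufficiently large $m$. Let $|Y|=rm$, and suppose that each division $\pi$ of $Y$ is given $r$ distinct labels $\ell(\pi,u)$, $u\in\mathbb Z_r$, from a fixed set of size at most $k$. Then there are divisions $\pi_u$, $u\in\mathbb Z_r$, such that the labels $\ell(\pi_u,u)$ are distinct and*
$$
\Bigl|\bigcup_{u}\pi_u^{-1}(u)\Bigr|\le(1+\eta)m .
$$

**Proof.** Let $\xi:Y\to\mathbb Z_r$ be uniformly random. Its Hamming distance from the set of divisions is at most $\sum_u\bigl||\xi^{-1}(u)|-m\bigr|$. Each $|\xi^{-1}(u)|$ has mean $m$ and variance at most $m$, so this sum has expectation at most $r\sqrt m$. Thus, with probability at least $1/2$, the map $\xi$ is within $2r\sqrt m$ of a division.

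Group the divisions according to the tuple $(\ell(\pi,u))_u$. There are at most $k^r$ groups. So there is a group $\mathcal A$ such that the distance $X(\xi)$ from $\xi$ to $\mathcal A$ is at most $2r\sqrt m$ with probability at least $1/(2k^r)$. By the Efron–Stein inequality, $\operatorname{Var}X\le rm/2$. Chebyshev's inequality then gives
$$
\mathbb E X\le c\sqrt m,\qquad\text{where } c=2r+\sqrt{rk^r}.
$$

Each shift $\xi+u$ is also uniformly distributed. Hence there is a particular $\xi$ with
$$
|\xi^{-1}(0)|+\sum_u X(\xi+u)\le m+rc\sqrt m .
$$
Let $\pi_u$ be a member of $\mathcal A$ nearest to $\xi+u$. If $\pi_u(y)=u$, then either $\xi(y)=0$ or $\pi_u$ differs from $\xi+u$ at $y$. So the union in the statement has size at most $m+rc\sqrt m$, which is at most $(1+\eta)m$ for large $m$. All the $\pi_u$ have the same tuple of labels, so the labels $\ell(\pi_u,u)$ are distinct. $\square$

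### 4.2. The diagonalization

To deal with the data we use a metric form of the locking sequences of Blum and Blum [2].

**Definition 11.** Let $\delta>0$. A finite or infinite sequence is a *$\delta$-extension* of $\sigma$ if it extends $\sigma$ and all its further values lie in $I_{\mathbb Q}\cap[0,\delta]$. A machine $G$ is *locked on $(\sigma,\delta)$* if $G(\tau)=G(\sigma)$ for every finite $\delta$-extension $\tau$ of $\sigma$.

A machine which is never locked can be made to change its mind by smaller and smaller perturbations of the data. Such perturbations do not affect which programs are explanations.

**Theorem 12.** *If $k<T(p)$, then $\mathcal P_p$ has no $k$-team.*

**Proof.** Let $k$ machines be given; we may assume that $k\ge1$. We construct a pair in $\mathcal P_p$ on which they all fail.

*Parameters.* Let $r=\lfloor1/p\rfloor$. Choose $0<\eta\le1/r$, requiring also that $r(1+\eta)\le1/p$ if $1/p$ is not an integer. Take $m$ so large that Lemma 10 holds for $k$, $\eta$ and every $r'\le r$. Put $m'=\lfloor(1+\eta)m\rfloor$. Let $n=rm$ if $p=1/r$, and let $n=rm'$ otherwise. In both cases $pn\le m$, and hence $\lfloor n/m\rfloor= r$.

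For integers $v$, define
$$
\lambda(v)=\sum_{i\ge0}\max\Bigl(0,\Bigl\lfloor\frac{v-im'}m\Bigr\rfloor\Bigr).
$$
This function is nondecreasing and vanishes for $v<m$. For $v\ge0$ it satisfies $\lambda(v)=\lfloor v/m\rfloor+\lambda(v-m')$.

If $1/p$ is not an integer, the $i$th term of $\lambda(n)$ is at least $r-i$, so $\lambda(n)\ge\binom{r+1}2$. If $p=1/r$, the term for $i=0$ is $r$, and the $i$th term is at least $r-i-1$ for $1\le i<r$, because $i\eta\le1$. In that case $\lambda(n)\ge r+\binom{r-1}2=\binom r2+1$. So in both cases $k<\lambda(n)$.

*The procedure.* We enumerate the graphs of partial functions $h_1,\dots,h_n$. By the recursion theorem, the construction may use a list $\mathbf e$ of indices for these functions. We give this list to all the machines and suppress it from the notation.

The construction uses a recursive procedure $\Pi(V,U,L,\sigma,\delta)$. Here $V\subseteq\{1,\dots,n\}$, the number $\delta\in(0,1]$ is rational, and $U,L$ are disjoint sets of machines with
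$$
|U|+|L|<\lambda(|V|). \tag{2}
$$
In particular, $|V|\ge m$. The procedure assumes that the machines in $L$ are locked on $(\sigma,\delta)$. It and its subcalls assign values only to those $h_a$ with $a\in V$, and all these values are at most $\delta$. The initial call has $V=\{1,\dots,n\}$, all machines in $U$, $L$ and $\sigma$ empty, and $\delta=1$.

If $U\cup L=\emptyset$, the procedure sets all undefined values $h_a(y)$, $a\in V$, to $0$, one at a time.

Otherwise, let $r'=\lfloor|V|/m\rfloor$. Fix $Y\subseteq V$ of size $r'm$, and list its divisions as $\pi^1,\dots,\pi^N$. A *candidate* is a pair $(\nu,u)$ with $1\le\nu\le N$ and $u\in\mathbb Z_{r'}$. Each candidate has

- a *cell* $C_{\nu,u}=(\pi^\nu)^{-1}(u)$;
- a *record* $\sigma_{\nu,u}$, initially $\sigma$;
- a *target* in $U\cup L$, initially the first machine of this set.

To *advance* a candidate is to append a $0$ to its record and to move its target to the next machine of $U\cup L$, in cyclic order.

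The procedure works in rounds $c=0,1,\dots$, and each completed round advances exactly one candidate. In a given round, the *height* of $\nu$ is $\delta_\nu=\delta2^{-b}$, where $b$ is the number of earlier rounds that advanced a candidate $(\nu',u')$ with $\nu'<\nu$. To *mark $x$ for $(\nu,u)$* is to set $h_a(x)=\delta_\nu$ for all $a\in C_{\nu,u}$, and to extend $\sigma_{\nu,u}$ by zeros followed by the value $\delta_\nu$ at position $x$.

Each round contains a search, which is dovetailed with a subcall. If the search succeeds, the subcall is cancelled together with all its descendants. Values already assigned remain in place. Wherever there is a choice, we take the first possibility.

*Round $c$:* Put $\delta'=\delta2^{-c}$. Choose $x$ larger than every argument at which a value has been assigned, the length of every record, and every earlier choice of $x$, in all calls so far. Use the first case which applies.

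*Case 1: Some candidate $(\nu,u)$ has a target $G\in U$.* Search for a finite $\delta'$-extension $\tau$ of $\sigma_{\nu,u}$ with $G(\tau)\ne G(\sigma_{\nu,u})$. Meanwhile run
$$
\Pi(V,\;U\setminus\{G\},\;L\cup\{G\},\;\sigma_{\nu,u},\;\delta').
$$
If $\tau$ is found, replace $\sigma_{\nu,u}$ by $\tau$ and advance $(\nu,u)$.

*Case 2: Two candidates $(\nu,u)$ and $(\nu,u')$, with $u\ne u'$, have the same target $G\in L$.* Mark $x$ for $(\nu,u)$, and set $h_a(x)=0$ for $a\in C_{\nu,u'}$. Wait for $\Phi_{G(\sigma)}(x)$ to converge. Meanwhile run
$$
\Pi(V,\;U,\;L\setminus\{G\},\;\sigma,\;\delta').
$$
If the value found is at most $\delta_\nu/2$, advance $(\nu,u)$. If it is larger, advance $(\nu,u')$.

*Case 3: Otherwise.* For each division, the targets are $r'$ distinct members of $L$. By Lemma 10 we can select $r'$ candidates with distinct targets, whose cells have a union $\Delta$ of size at most $m'$. Let $D$ be the set of their targets. Wait for $\Phi_{G(\sigma)}(x)$ to converge for some $G\in D$. Meanwhile run
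$$
\Pi(V\setminus\Delta,\;U,\;L\setminus D,\;\sigma,\;\delta').
$$
If such a $G$ is found, let $(\nu,u)$ be the selected candidate with target $G$. If the value is at most $\delta_\nu/2$, mark $x$ for $(\nu,u)$. If it is larger, set $h_a(x)=0$ for $a\in C_{\nu,u}$. In either event, advance $(\nu,u)$.

After the advance, end the round by setting to $0$ every undefined $h_a(y)$ with $a\in V$ and $y\le x$.

*End of Construction.*

No value is assigned twice, since $x$ is chosen fresh and the subcall in Case 3 does not touch $\Delta$. Every subcall satisfies (2). This is clear in Cases 1 and 2, and in Case 3 we have
$$
|U|+|L|-r'<\lambda(|V|)-r'=\lambda(|V|-m')\le\lambda(|V\setminus\Delta|).
$$
The number $2|U|+|L|$ decreases with each subcall. A cancelled call assigns only finitely many values. If a call is never cancelled, then its ancestors remain in their searches forever and assign no further values.

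*Claim. Suppose that a call $\Pi(V,U,L,\sigma,\delta)$ is never cancelled, and that every machine in $L$ is locked on $(\sigma,\delta)$. Then there is a $\delta$-extension $f\in QREC$ of $\sigma$ such that $h_a\approx f$ for at least $m$ elements $a\in V$, and no machine in $U\cup L$ infers $f$.*

We argue by induction on $2|U|+|L|$. If $U\cup L=\emptyset$, let $f$ be $\sigma$ followed by zeros. Assume now that $U\cup L\neq\emptyset$. Note that every record of the call is a $\delta$-extension of $\sigma$.

Suppose first that some round never ends, so that its subcall is never cancelled. In Case 1, the failure of the search means that $G$ is locked on $(\sigma_{\nu,u},\delta')$. The machines in $L$ are locked on this pair too. The induction hypothesis, applied to the subcall, gives the required $f$. In Cases 2 and 3, the induction hypothesis gives a $\delta$-extension $f$ of $\sigma$ which has $m$ explanations on the list and defeats all the machines passed to the subcall. Each omitted machine $G$ converges on $f$ to $G(\sigma)$. Since $\Phi_{G(\sigma)}(x)$ is undefined, this machine fails as well.

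Suppose next that every round ends. Then $h_a$ is total for every $a\in V$. Let $\nu$ be least such that some candidate $(\nu,u)$ advances infinitely often, and fix such a $u$. The height of $\nu$ stabilizes at some $\gamma>0$, and the height of each $\nu'>\nu$ tends to $0$. Let $f$ be the union of the records $\sigma_{\nu,u}$. This is a total recursive $\delta$-extension of $\sigma$.

Fix $a\in C_{\nu,u}$. We show that $h_a\approx f$. Let $E$ be the set of numbers which this call marks for $(\nu,u)$. On $E$, the functions $h_a$ and $f$ agree. Outside $E$ and beyond $\sigma$, the nonzero values of $f$ come from Case 1. Round $c$ contributes finitely many of them, each at most $\delta2^{-c}$, so they tend to $0$. The nonzero values of $h_a$ outside $E$ are of four kinds.

- Values assigned before the call began. There are finitely many.
- Values assigned during subcalls. Round $c$ contributes finitely many, each at most $\delta2^{-c}$.
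- Marks for candidates $(\nu',u')$ with $\nu'<\nu$. There are finitely many, since a round which makes such a mark advances a candidate of the division $\pi^{\nu'}$.
- Marks for candidates $(\nu',u')$ with $\nu'>\nu$. There is at most one in each round, and their heights tend to $0$.

Marks for the other candidates of $\pi^\nu$ do not affect $h_a$, because the cells of a division are disjoint. Thus, for each $\varepsilon>0$, both $f$ and $h_a$ exceed $\varepsilon$ at only finitely many points outside $E$. Hence $h_a\approx f$ for all $m$ members $a$ of $C_{\nu,u}$.

Finally, let $G\in U\cup L$. The candidate $(\nu,u)$ advances infinitely often while its target is $G$. If $G\in U$, these advances occur in Case 1, so $G$ changes its mind infinitely often on $f$. If $G\in L$, they occur in Cases 2 and 3. Each sufficiently late one supplies a new $x$ such that
$$
|\Phi_{G(\sigma)}(x)-h_a(x)|\ge\gamma/2\qquad(a\in C_{\nu,u}).
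$$
The machine $G$ converges on $f$ to $G(\sigma)$, and $h_a\approx f$, so $G$ does not infer $f$. This proves the Claim.

The initial call is never cancelled and has $L=\emptyset$. The Claim gives a function $f$ which none of the machines infers, and which is explained by at least $m\ge pn$ entries of $\mathbf e$. $\square$

**Corollary 13.** *If $k<\lfloor1/p\rfloor$, then $\mathcal P_p^{tot}$ has no $k$-team.*

**Proof.** Run the same construction with $m=m'=1$ and $n=r=\lfloor1/p\rfloor$. Then $pn\le m$, and (2) holds initially. There are fewer than $r$ machines, so Case 3 never occurs. Hence Lemma 10 is not needed, and every call has $V=\{1,\dots,n\}$. The deepest call which is never cancelled either has $U\cup L=\emptyset$ or completes all its rounds. In both cases every $h_a$ is total. The Claim applies as before. $\square$

Corollaries 7, 9 and 13, together with Theorem 12, prove Theorem 4.

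## 5. Inference with coin flips

### 5.1. From probabilistic machines to lists

**Definition 14.** A *probabilistic machine* is an oracle machine $M$ such that $M^\rho$ is total for every $\rho\in2^\omega$. It infers $\mathcal C$ *with probability $p$* if, for each $f\in\mathcal C$, the set of $\rho$ for which $M^\rho$ infers $f$ has fair-coin measure at least $p$. Let $\kappa(p)$ be the least $k$ such that every class inferred with probability $p$ is a union of $k$ classes in $EX_\infty$.

For $EX$, the corresponding number is $\lfloor1/p\rfloor$ [13, 15]. The final conjectures of a probabilistic machine form a weighted list. However, some runs may never converge, so this list can only be recovered in portions.

Fix $M$ and $f$. Let $w(e)$ be the probability that $M$ converges to $e$ on $f$, and let $W=\sum_e w(e)\le1$.

**Lemma 15.** *For each $f$ there is a map $E_f:[0,W)\to\mathbb N$ such that $E_f^{-1}(e)$ has measure $w(e)$ for every $e$. These maps can be chosen so that the following holds. For each nonempty rational interval $I=[\alpha,\beta)\subseteq[0,1)$ there is an algorithm which, on the data from any $f$ with $\beta<W$, converges to a list in which each $e$ has relative frequency $|I\cap E_f^{-1}(e)|/|I|$.*

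**Proof.** Let $w_t(e)$ be the probability that $M^\rho(f|x)=e$ for all $x\ge t$. Then $w(e)=\sup_t w_t(e)$. Since $M$ is total on every oracle, $w_t(e)$ is the limit of a nonincreasing sequence of rationals computable from $f$. So for rational $v$, the statement $w_t(e)\ge v$ can be decided in the limit: believe it until an approximation falls below $v$.

Fix an effective enumeration of the triples $(e,t,v)$, with $v$ a positive rational, in which each triple occurs infinitely often. Go through it in order. *Accept* an occurrence of $(e,t,v)$ if $w_t(e)\ge v+v'$, where $v'$ is the sum of the weights previously accepted for $e$. By induction, each of these decisions is computable in the limit from $f$.

The weights accepted for $e$ have sum at most $w(e)$. If the sum were smaller, some fixed triple $(e,t,v)$ would be accepted at all its occurrences, which is impossible. So the sum equals $w(e)$.

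Starting at $0$, lay down consecutive half-open intervals, one of length $v$ for each accepted occurrence $(e,t,v)$. Let $E_f=e$ on that interval. If $\beta<W$, then finitely many decisions determine $E_f$ on $I$, where it is a step function with rational breakpoints. Clearing denominators in a fixed way gives the required list. $\square$

Call a point of $[0,W)$ *good* if its image under $E_f$ explains $f$. If $M$ infers $f$ with probability $p$, the good points have measure at least $p$.

### 5.2. The size of a simulating team

**Theorem 16.** *For all $0<p\le1$, we have $T(p)\le\kappa(p)<29/p^2$. In particular, $\kappa(p)=\Theta(1/p^2)$.*

**Proof.** Let $\mathcal C_p$ consist of those $f$ such that $f(0)=1/(c+1)$, where $c$ codes a list $\mathbf e$ with $(\mathbf e,f)\in\mathcal P_p$. A probabilistic machine can decode the list and choose an entry uniformly by rejection sampling, giving a dummy output until the choice is made. It converges almost surely and infers $\mathcal C_p$ with probability $p$.

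Suppose that $k$ machines together infer $\mathcal C_p$. Given $(\mathbf e,f)\in\mathcal P_p$, replace $f(0)$ by the value coding $\mathbf e$, and feed the result to these machines. The change does not affect which indices are explanations, so we obtain a $k$-team for $\mathcal P_p$. By Theorem 12, $k\ge T(p)$.

For the upper bound, let $M$ infer $\mathcal C$ with probability $p$. For $i\ge1$, put
$$
\theta_i=\frac{2p}5\Bigl(\frac85\Bigr)^{i-1},\qquad\text{so that}\qquad\sum_{i\ge1}2^{-i}\theta_i=p .
$$
The *intervals of level $i$* are the intervals $[2a2^{-i},(2a+1)2^{-i})$ with $0\le a<2^{i-1}$. For each of the finitely many $i$ with $\theta_i\le1$, and each interval of level $i$, compose the algorithm of Lemma 15 with a $T(\theta_i)$-reduction for $\mathcal P_{\theta_i}$. This gives $T(\theta_i)\le\theta_i^{-2}$ machines for each interval. The total number is at most
$$
\sum_{i\ge1}2^{i-1}\theta_i^{-2}=\frac{25}{4p^2}\sum_{i\ge1}\Bigl(\frac{25}{32}\Bigr)^{i-1}=\frac{200}{7p^2}<\frac{29}{p^2}.
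$$

Let $f\in\mathcal C$. The nonterminating binary expansion of $W$ writes $[0,W)$ as a disjoint union of intervals, at most one from each level, all with right endpoint below $W$. The good points have measure at least $p$. So in one of these intervals, say of level $i$, they make up a fraction at least $\theta_i$. Then $\theta_i\le1$, and one of the machines attached to this interval infers $f$. $\square$

For machines which converge almost surely, the triangular numbers are exact.

**Corollary 17.** *Suppose that $1/(r+1)<p<1/r$. If $M$ infers $\mathcal C$ with probability $p$ and converges with probability one on each member of $\mathcal C$, then $\mathcal C$ is a union of $\binom{r+1}2$ classes in $EX_\infty$. This number cannot be lowered.*

**Proof.** Here $W=1$. Choose a rational $\beta<1$ with $p-(1-\beta)>1/(r+1)$. More than a fraction $1/(r+1)$ of $[0,\beta)$ is good, so we may apply Lemma 15 and Theorem 8. The class $\mathcal C_p$ shows that the bound is optimal. $\square$

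We can also determine when a single machine is enough.

**Theorem 18.** *$\kappa(p)=1$ if and only if $p>2/3$.*

**Proof.** Suppose that $p>2/3$. Then $W>2/3$, and the good points of $[0,2/3)$ have measure at least $p-1/3>1/3$. Lemma 15 yields a list in which more than half of the entries are correct. Theorem 8, with $r=1$, reduces it to one explanation.

For the converse, let $\mathcal D$ consist of those $f\in QREC$ which satisfy at least two of the following conditions:

(A) $f(x)\to0$;

(B) $f(0)=1/(e+1)$ for some $e$ explaining $f$;

(C) $f$ is eventually constant.

Each condition defines a class in $EX_\infty$. By choosing one of the three machines at random, we infer $\mathcal D$ with probability $2/3$.

Let $G$ be any machine. By the recursion theorem, there is an index $e$ which behaves as follows. Put $\sigma_0=\langle1/(e+1)\rangle$. Given $\sigma_c$, search for a finite $2^{-c}$-extension $\sigma_{c+1}$ with $G(\sigma_{c+1})\ne G(\sigma_c)$. Let $\Phi_e(x)=2^{-c}$, where $c$ is the number of searches completed within $x$ steps.

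If every search succeeds, then $f=\bigcup_c\sigma_c$ satisfies (A) and (B), and $G$ diverges on $f$. If the search from $\sigma_c$ fails, then $G$ is locked on $(\sigma_c,2^{-c})$, and $\Phi_e$ is eventually equal to $2^{-c}$. Extending $\sigma_c$ by the constant $0$ gives a function satisfying (A) and (C). Extending it by the constant $2^{-c}$ gives one satisfying (B) and (C). The index $G(\sigma_c)$ cannot explain both. Hence $\mathcal D\notin EX_\infty$. $\square$

## 6. Summary and conclusions

### 6.1. Summary

The table gives the least number of machines which can always find a correct program, given the data and a list in which at least a fraction $p$ of the entries are correct.

| Standard of correctness | Lists of total programs | Arbitrary lists |
|---|---|---|
| Exact ($EX$) | $1$ | $1$ |
| Within $\varepsilon$ ($EX_\varepsilon$) | $1$ | at most $\lfloor1/p\rfloor$ |
| Error tending to zero ($EX_\infty$) | $\lfloor1/p\rfloor$ | $T(p)$ |

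The first row is classical. Both numbers in the last row are attained without reading any data.

### 6.2. Open problems

Theorem 4 concerns the worst case over all lengths, and the proof of Theorem 12 uses long lists. Short lists may need fewer than $T(p)$ programs. What is the least team size for lists of length $n$ with at least $m$ correct entries? Is it always the same as the least size of a reduction, or do the data help for some particular $m$ and $n$?

We have determined the order of growth of $\kappa(p)$, and the range on which it equals one, but not its exact values. It differs from $T(p)$ on $(1/2,2/3]$, by Theorem 18. We do not know whether $\kappa(p)/T(p)\to1$ as $p\to0$.
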